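# $k$-Anonymity with a Fixed Number of Columns: Logarithmic Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of personal records is $k$-anonymous if each of its rows occurs at least $k$ times. The $k$-anonymity problem asks to reach this condition by suppressing as few entries as possible. It is known to be APX-hard on three columns, but this leaves open whether one constant ratio can be achieved for every fixed number of columns. We show that it cannot, unless P = NP. There is an absolute constant $c>0$ such that, for all sufficiently large fixed $k$ and $m$, it is NP-hard to approximate the problem within $c\log\min\{k,m\}$ on tables with $m$ columns over an unbounded alphabet. We also give an algorithm with ratio $2\ln\min\{k,m\}+6$ that runs in time $m^{O(m)}n^{O(1)}$ on $n$ rows. The lower bound rests on a version of the PCP theorem whose variables lie in a Hamming space of fixed dimension, with short constraints and with few variables in any ball of much larger radius.

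## 1 Introduction

Deleting the names from a table of personal records does not protect the people in it, since a few ordinary attributes often single out a record [21]. The $k$-anonymity model asks that every published row be identical to at least $k-1$ others. The rows are partitioned into clusters of size at least $k$, and in each cluster the columns on which the rows disagree are suppressed. The goal is to minimize the number of suppressed entries.

Meyerson and Williams [17] proved the problem NP-hard. It is polynomial for $k=2$ [5] and APX-hard for $k=3$, even on binary tables [6]. A ratio $O(k)$ is achievable in polynomial time [1], and a ratio $O(\log k)$ when $k$ is fixed [11, 19].

In applications the number $m$ of columns is usually far smaller than the number $n$ of rows. Beretta, Bonizzoni, Della Vedova, Dondi and Pirola [4] showed that the problem is fixed-parameter tractable in $m$ and the alphabet size $|\Sigma|$ together, but APX-hard for $m=k=3$ over an unbounded alphabet. Chakaravarthy, Pandit and Sabharwal [7] obtained the explicit bound $6238/6237$ for three columns. These results are compatible with, say, a 2-approximation in time $n^{f(k,m)}$. We know of no published lower bound for fixed $m$ that grows with $m$.

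Here we determine the best polynomial-time ratio up to a constant factor. Unless P = NP, it is $\Theta(\log\min\{k,m\})$ for all sufficiently large fixed $k$ and $m$ (Theorems 15 and 17). In particular, the ratio $O(\log k)$ of [11, 19] has the optimal order already on tables with $k$ columns. The constant in our lower bound is small, so it does not improve the known bounds for small $m$.

| Fixed quantities | Polynomial-time ratio | NP-hard ratio |
|---|---|---|
| $k$ | $O(\log k)$ [11, 19] | a constant above 1 [6]; $\Omega(\log k)$ **new** |
| $m$ | $O(\log m)$ **new** | $6238/6237$ [7]; $\Omega(\log m)$ **new** |
| $k,m$ | $O(\log\min\{k,m\})$ **new** | a constant above 1 [4]; $\Omega(\log\min\{k,m\})$ **new** |
| $m$, alphabet size | 1 [4] | none |

*Table 1: Approximability of $k$-anonymity. The new lower bounds hold for sufficiently large values of the fixed quantities.*

The logarithm comes from Set Cover, but fixing $m$ obstructs a direct reduction. Suppose that the vertices of an expander are represented by rows, with adjacent vertices differing in at most $w$ columns. Then two random vertices differ in only $O(w)$ columns on average. As there are only $2^m$ sets of columns, most rows of a large table find $k-1$ cheap companions that have nothing to do with the encoded instance. We therefore need hard constraint graphs in which every constraint is short while much larger balls contain few vertices. Theorem 10 provides them. Its main tool is a form of parallel repetition in which all coordinates change the same column at the same time.

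Section 2 fixes the notation and states the results we import. Section 3 constructs the hard constraint graphs, and Section 4 turns them into tables. Section 5 gives the algorithm. Three auxiliary lemmata are proved in the Appendix.

## 2 Preliminary Definitions

A *row* is a vector of symbols, and $\mathrm{dist}$ denotes Hamming distance. For a multiset $P$ of rows, $\mathrm{del}(P)$ is the number of columns that are not constant on $P$. If $P$ and $P'$ share a row, then $\mathrm{del}(P\cup P')\le \mathrm{del}(P)+\mathrm{del}(P')$.

**Problem 1.** $k$-AP($m$).
**Input:** a multiset $R$ of $n\ge k$ rows of length $m$, over any alphabet.
**Output:** a partition of $R$ into clusters of size at least $k$ that minimizes the cost $\sum_P |P|\,\mathrm{del}(P)$.

A *system* $\mathcal G$ has a finite vertex set $V$, a finite set $\Lambda$ of values, and permutations $g_a$ of $V$, for $a\in A$. The *arc* $(x,a)$ leads from $x$ to $g_ax$ and carries a constraint $\Phi_{x,a}\subseteq\Lambda^2$. We write $\mathrm{gap}(\mathcal G)$ for the least fraction of arcs violated by an assignment $V\to\Lambda$. The system is *satisfiable* if its gap is 0.

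A map $\tau$ on $V$ is a *type map* if $\tau(x)=\tau(x')$ implies $\Phi_{x,a}=\Phi_{x',a}$ and $\tau(g_a^{\pm1}x)=\tau(g_a^{\pm1}x')$ for all $a$.

A *placement* assigns a row $p(x)$ to each vertex. It has *stretch* $w$ if the two ends of every arc are at distance at most $w$. A labelling of $V$ *$s$-separates* the placement if distinct vertices with the same label are at distance greater than $s$.

We use the following two theorems.

**Theorem 1** ([10]). *For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every map from the vertices to $\{1,2,3\}$ is constant on at least an $\varepsilon_0$ fraction of the edges.*

**Theorem 2** (parallel repetition [20, 12]). *If a two-prover game has value at most $1-\varepsilon$ and at most $K\ge2$ pairs of answers, then its $t$-fold repetition has value at most $\exp(-\Omega(\varepsilon^3t/\log K))$.*

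The next lemma collects the standard composition and degree reduction steps [8, 18], together with the fact that they act locally.

**Lemma 3.** *There are absolute constants $\Delta$ and $c_0>0$ and a fixed value set $\Lambda_0$ with the following property. Call a system* normal *if it has value set $\Lambda_0$ and $\Delta$ permutations, all without fixed points. For fixed $K\ge 2$, a system $\mathcal G$ with at most $K$ permutations and $K$ values can be turned in polynomial time into a normal system $\mathcal G'$ such that:*

1. *$\mathcal G'$ is satisfiable if $\mathcal G$ is, and $\mathrm{gap}(\mathcal G')\ge c_0\,\mathrm{gap}(\mathcal G)$;*
2. *its vertex set is $V\times N$, with $|N|\le K^{O(1)}$;*
3. *if an arc joins $(x,\nu)$ to $(x',\nu')$, then $x$ and $x'$ are connected by at most two arcs of $\mathcal G$, ignoring directions;*
4. *if $\tau$ is a type map of $\mathcal G$, then $(x,\nu)\mapsto(\tau(x),\nu)$ is a type map of $\mathcal G'$.*

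We place $(x,\nu)$ at $p(x)$ and append $\nu$ to the label of $x$. This at most doubles the stretch and preserves separation.

## 3 Gap constraint satisfaction is NP-hard on separated placements

We build the placement in two rounds. The first obtains any desired separation with a number of labels independent of the instance, although very large. The second reduces the logarithm of the number of labels to a polynomial in the separation. Each round first produces a very small gap, which we then amplify with the following construction.

### 3.1 Repeating with a common colour

A *coloured system* is a system whose permutations are involutions $\iota_1,\dots,\iota_D$, called *ports*, each having a colour in $[h]$. We require three things:

- the pairs $\{x,\iota_ax\}$ with $x\ne\iota_ax$ form a simple graph;
- the two arcs of an edge express the same constraint;
- fixed points carry the equality constraint.

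An edge has the colour of its port. The system is *$(\gamma,\eta)$-robust* if, for every set $I$ of at least $(1-\gamma)h$ colours, every assignment violates at least $\eta|V|$ edges with colours in $I$.

The *power* $\mathcal G^{t,L}$ has vertex set $V^t$ and value set $\Lambda^t$. It has one involution for each colour $i$ and each $\pi\in[DL]^t$. This involution applies $\iota_{\pi_j}$ to coordinate $j$ if $\pi_j\le D$ and port $\pi_j$ has colour $i$, and fixes coordinate $j$ otherwise. Its constraint asks for equality in the coordinates that do not move, and for the edge constraint in those that do.

The power of a satisfiable system is satisfiable. Types and labels pass to the power by forming tuples. So does a placement: in each column, the entry of $(x_1,\dots,x_t)$ is the tuple of the entries of the $x_j$. The number of columns and the separation are preserved. Moreover, **if the ports of colour $i$ change only column $i$, then every arc of the power changes at most one column**.

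**Lemma 4.** *Let $\gamma\in(0,1/2]$ and $|\Lambda|$ be absolute constants. Given $D,h\ge2$ and $\eta\in(0,1]$, there are $t,L\le(Dh/\eta)^{O(1)}$ such that every $(\gamma,\eta)$-robust coloured system with $D$ ports and $h$ colours satisfies $\mathrm{gap}(\mathcal G^{t,L})\ge\gamma/2$.*

*Proof.* Let $L$ be the least even integer that is at least $2(h+1)/\gamma$. Fix an assignment $F$ of the power, and let $\phi$ be the fraction of arcs it satisfies.

Let $M_{xy}$ be the probability that a random arc out of $x$ leads to $y$ and is satisfied. The matrix $M$ is symmetric. Start at a uniform vertex and follow $L$ random arcs. By Jensen's inequality on the eigenvalues of $M$,
$$\Pr[\text{all $L$ arcs are satisfied}]=\frac{\mathbf 1^{\mathsf T}M^L\mathbf 1}{|V|^t}\ge\phi^L. \tag{1}$$

The probability that this walk uses fewer than $(1-\gamma)h$ distinct colours is at most $2^h(1-\gamma)^L$. Now condition on a colour sequence whose set $I$ of colours has size at least $(1-\gamma)h$. The $t$ coordinates then perform independent, identically distributed walks in $\mathcal G$.

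Define a two-prover game from one such walk. The first prover receives its start and the second its end. Both are told whether the walk moved more than once, and in that case the verifier accepts. Otherwise the verifier checks equality of the answers if the two vertices coincide, and the constraint of the edge joining them if they differ. Whenever all $L$ arcs are satisfied, answering according to $F$ wins all $t$ copies of this game.

We bound the value of one copy. Let $\sigma,\sigma'$ be the provers' assignments when the walk moved at most once. The walk never moves with probability at least $(1-1/L)^L\ge1/4$, whatever its start. So if $\sigma$ and $\sigma'$ differ on at least $\eta|V|/(2D)$ vertices, the verifier rejects with probability at least $\eta/(8D)$.

Otherwise, at least $\eta|V|/2$ edges with colours in $I$ are violated by $\sigma$ and have $\sigma=\sigma'$ at both ends. Each of them is the only move of the walk with probability at least $1/(4DL|V|)$. In both cases the value is at most $1-\eta/(8DL)$.

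By Theorem 2, some $t=O(L(DL/\eta)^3)$ makes the value of the repeated game at most $(1-\gamma)^L$. Together with (1), this gives
$$\phi\le(2^h+1)^{1/L}(1-\gamma)\le2^{\gamma/2}(1-\gamma)\le1-\gamma/2. \qquad\square$$

### 3.2 Building a separated system

Fix $r\ge2$, and let $G$ be an instance from Theorem 1. By König's theorem there are permutations $g_1,\dots,g_5$ of its vertices whose arcs list every edge once in each direction. Identify the vertices with distinct elements of a prime field $\mathbb F$ of size $O(|V(G)|+r)$ and at least $2r$.

Let $H$ be an $r\times2r$ Vandermonde matrix over $\mathbb F$, so that any $r$ of its columns are independent. For an $r$-subset $J\subseteq[2r]$, let $A_J$ be the $2r\times r$ matrix that vanishes outside the rows in $J$ and satisfies $HA_J=\mathrm{Id}$. For $0\le s\le r$, let $A_{J,s}$ be obtained from $A_J$ by keeping only the first $s$ rows of $J$. Then $HA_{J,s}$ is idempotent.

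The coloured system $\mathcal G_1$, with values $\{1,2,3\}$, is defined as follows.

- A *junction* over a vertex $x$ of $G$ is a $2r\times r$ matrix $Z$ with $HZ=x\,\mathrm{Id}$.
- For each such $Z$, each $a\in[5]$ and each $J$, put $y=g_ax$. Join $Z$ to the junction $Z+(y-x)A_J$ over $y$ by a path of $r$ edges with new inner vertices. The $s$-th vertex of this path is associated with the matrix $Z+(y-x)A_{J,s}$.
- The first edge of each path requires different values, and its other edges require equal values.
- The port $(a,J,s)$ consists of the $s$-th edges of all paths with parameters $(a,J)$. Its colour is the $s$-th element of $J$.

Each junction starts exactly one $(a,J)$-path and ends exactly one, so the ports are matchings.

We place a vertex at the list of the $2r$ rows of its matrix, each matrix row being one symbol. Ports of colour $i$ change only the $i$-th symbol. Give all junctions one type, and give an inner vertex the type $(a,J,s)$ that describes its position. This is a type map.

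**Lemma 5.** *The type map $(r-1)$-separates the placement. If $G$ is 3-colourable, then $\mathcal G_1$ is satisfiable. If $G$ is a negative instance of Theorem 1, then $\mathcal G_1$ is $(1/2,\eta)$-robust for some $\eta>0$ that depends only on $r$.*

*Proof.* Take two distinct inner vertices of type $(a,J,s)$, with matrices $Z_1,Z_2$, lying over the arcs $(x_1,y_1)$ and $(x_2,y_2)$. With $P=HA_{J,s}$ we have
$$H(Z_1-Z_2)=(x_1-x_2)(\mathrm{Id}-P)+(y_1-y_2)P .$$
If $x_1\ne x_2$, then $y_1\ne y_2$ and the right side is invertible, so $Z_1-Z_2$ has at least $r$ nonzero rows. If $x_1=x_2$, then $Z_1-Z_2$ is nonzero and is annihilated by $H$, so it has more than $r$ nonzero rows. The same argument with $P=0$ applies to junctions.

A 3-colouring of $G$ gives a satisfying assignment: junctions take the value of their vertex, and inner vertices take the value of the end of their path.

For robustness, take a set $I$ of at least $r$ colours and an $r$-subset $J\subseteq I$. For each $Z_0$ with $HZ_0=0$, the junctions $Z_0+xA_J$ and the paths with parameter $J$ between them form a subdivision of $G$ with every edge doubled. It uses only colours in $I$, and any assignment violates at least $5\varepsilon_0|V(G)|$ of its edges. These subdivisions are disjoint and contain all junctions. Finally, $\mathcal G_1$ has at most $1+5r4^r$ vertices per junction. $\square$

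Taking the power from Lemma 4 and then applying Lemma 3 gives the following, with $r=s+1$ and the absolute constant $\varepsilon_1=c_0/4$.

**Proposition 6.** *For every fixed $s\ge1$, it is NP-hard to distinguish satisfiable normal systems from normal systems of gap at least $\varepsilon_1$. This holds even if the system comes with a placement of stretch 2 on $2s+2$ columns, and with a type map that $s$-separates it and whose number of types is bounded by a function of $s$.*

### 3.3 Reducing the number of labels

We now add columns that record the type of a vertex, so that the type no longer has to be part of its label. The construction is a signed variant of the homology covers that Arzhantseva, Guentner and Špakula [2] used to embed graphs of large girth coarsely into Hilbert space. The signs are what allows us to preserve a gap.

Consider a graph whose edges are oriented and *marked* by elements of $\{+,-,1,\dots,\Delta\}$. A *bouquet* consists of a root $v_0$ and closed walks $W_-,W_1,\dots,W_\Delta$ from $v_0$. The walk $W_\mu$ crosses one edge marked $\mu$, once and forwards, and otherwise uses only edges marked $+$.

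**Lemma 7.** *There are absolute constants $d$ and $\gamma\in(0,1/2]$ with the following property. For all large $C$ there is a simple graph $Q$ on $n_Q=2^{\Theta(C^2)}$ vertices, the union of $d$ perfect matchings, whose edges are oriented, marked, and coloured with $C^2$ colours so that:*

1. *every cycle has more than $C$ colours;*
2. *for every set $I$ of at least $(1-\gamma)C^2$ colours, the edges with colours in $I$ contain $\Omega(n_Q/C^2)$ pairwise edge-disjoint bouquets, with walks of length $O(C^2)$.*

Let $\mathcal G$ be a system from Proposition 6, with placement $p$ and type map $\tau$ onto a set $T$. Each $g_a$ induces a permutation of $T$, and hence a linear automorphism $U_a$ of $\mathbb F_3^T$. Put $U_+=\mathrm{Id}$ and $U_-=-\mathrm{Id}$, and let $U_e$ be the map belonging to the mark of the edge $e$. Let $Y_x\in\mathbb F_3^T$ be the unit vector of $\tau(x)$, so that $U_aY_x=Y_{g_ax}$.

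A *tape* $z$ assigns a vector $z_e\in\mathbb F_3^T$ to each edge of $Q$. Its boundary at a vertex $v$ is
$$\partial z(v)=\sum_{e\text{ enters }v}U_ez_e-\sum_{e\text{ leaves }v}z_e .$$

The vertices of the coloured system $\mathcal G_2$ are the *states* $(x,\epsilon,v,z)$. Here $x\in V$, $\epsilon=\pm1$, $v$ is a vertex of $Q$, and $z$ is a tape whose boundary is $\epsilon Y_x$ at $v$ and zero elsewhere. We call $\epsilon Y_x$ the *register* of the state.

For an edge $e$ of $Q$ from $v$ to $v'$, this state is joined to the state obtained by the following move:

- add the register to $z_e$ and replace $v$ by $v'$;
- if $e$ is marked $-$, negate $\epsilon$;
- if $e$ is marked $a\in[\Delta]$, replace $x$ by $g_ax$.

The move applies $U_e$ to the register, preserves the boundary condition, and is invertible. There is one port for each perfect matching and each colour of $Q$. It moves a state along the edge of that matching at $v$ if the edge has that colour, and fixes the state otherwise.

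The values are tuples $(\lambda_0,\dots,\lambda_\Delta)\in\Lambda_0^{\Delta+1}$. Moves along edges marked $+$ or $-$ require equality. A move along an edge marked $a$, from a state over $x$ with value $\lambda$ to a state with value $\lambda'$, requires
$$(\lambda_0,\lambda_a)\in\Phi_{x,a}\quad\text{and}\quad\lambda_a=\lambda'_0. \tag{2}$$
If $\sigma$ satisfies $\mathcal G$, then the values $(\sigma(x),\sigma(g_1x),\dots,\sigma(g_\Delta x))$ satisfy $\mathcal G_2$.

The placement of a state has the *old columns* $p(x)$ and one *tape column* for each colour. The tape column of colour $i$ holds the restriction of $z$ to the edges of that colour, so ports of colour $i$ change no other tape column. The label of a state is just $v$.

**Lemma 8.** *Two distinct states with the same label differ in more than $C$ tape columns or in more than $s$ old columns.*

*Proof.* Suppose that their tapes $z,z'$ differ in at most $C$ tape columns. By Lemma 7, $z-z'$ is supported on a forest. Its boundary vanishes outside the common label $v$. A nonempty forest has a leaf other than $v$, and there the boundary would be nonzero because each $U_e$ is invertible. Hence $z=z'$.

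The registers are then equal, so the two states have the same sign and lie over distinct vertices of the same type. These vertices differ in more than $s$ old columns. $\square$

**Lemma 9.** *If $\mathrm{gap}(\mathcal G)\ge\varepsilon_1$, then $\mathcal G_2$ is $(\gamma,\Omega(C^{-4}))$-robust. The implied constant is absolute.*

*Proof.* Fix an assignment and a set $I$ of at least $(1-\gamma)C^2$ colours. Take one of the bouquets provided by Lemma 7.

Following $W_\mu$ with initial register $Y$ turns the register into $U_\mu Y$. It adds to the tape an amount $\rho_\mu(Y)$ that is linear in $Y$. Following $W_\mu$ backwards from the register $U_\mu Y$ adds $-\rho_\mu(Y)$.

The boundary of $\rho_-(Y)$ is $-2Y=Y$ at $v_0$ and zero elsewhere. So, for each $z_0\in\ker\partial$ and each $x\in V$, there is a state
$$\psi(x)=(x,+1,v_0,z_0+\rho_-(Y_x)).$$

Starting from $\psi(x)$, follow $W_a,\ W_-,\ W_a^{-1},\ W_-^{-1},\ W_a$. Write $Y=Y_x$ and $Y'=Y_{g_ax}$. The register passes through $Y,\ Y',\ -Y',\ -Y,\ Y,\ Y'$, and the tape changes by
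$$\rho_a(Y)+\rho_-(Y')+\rho_a(Y)-\rho_-(Y)+\rho_a(Y)=\rho_-(Y')-\rho_-(Y),$$
since the characteristic is 3. The walk therefore ends at $\psi(g_ax)$.

Let $\sigma(x)$ be component 0 of the value of $\psi(x)$. Suppose that the walk just described has no violated edge. Its value changes only at the three crossings of the edge marked $a$, say from $\lambda$ to $\lambda'$, then to $\lambda''$, then to $\lambda'''$. By (2),
$$\lambda_a=\lambda'_0=\lambda''_a=\lambda'''_0\quad\text{and}\quad(\lambda_0,\lambda_a)\in\Phi_{x,a}.$$
Thus $\sigma$ satisfies the arc $(x,a)$. It follows that, for each $z_0$, at least $\varepsilon_1\Delta|V|$ of these walks contain a violated edge.

An edge of $\mathcal G_2$ lies on only $O(C^2)$ of the walks, over all $(z_0,x,a)$. Indeed, the edge, the index $a$ and the position in the walk determine the starting state. Different bouquets use different edges of $Q$, and hence of $\mathcal G_2$. Summing over the bouquets, we find $\Omega(|V|\,|\ker\partial|\,n_Q/C^4)$ violated edges with colours in $I$. The number of states is at most $2|V|\,|\ker\partial|\,n_Q$. $\square$

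**Theorem 10.** *There is an absolute constant $\varepsilon_2>0$ such that, for every fixed $C\ge2$, it is NP-hard to distinguish satisfiable normal systems from normal systems of gap at least $\varepsilon_2$. This holds even if the system comes with*

- *a placement on $C^{O(1)}$ columns with stretch $w\le C^{O(1)}$, and*
- *a labelling with $2^{C^{O(1)}}$ labels that $Cw$-separates it.*

*Proof.* It suffices to obtain separation $Cw/6$ for all large $C$. Let $t,L\le C^{O(1)}$ be the parameters that Lemma 4 gives for $dC^2$ ports, $C^2$ colours and the robustness of Lemma 9. They do not depend on $s$, so we may start from Proposition 6 with $s=Ct$. The graph $Q$ and the number of tapes are bounded in terms of $C$, so $\mathcal G_2$ can be built in polynomial time.

Form $\mathcal G_2^{t,L}$ and repeat each tape column $t$ times. An arc changes at most $2t$ old columns and $t$ tape columns. By Lemma 8, the $n_Q^t$ labels $Ct$-separate the placement. The power has $2^{C^{O(1)}}$ values and permutations, and its gap on negative instances is at least $\gamma/2$. Lemma 3 now gives the claim with $w=6t$ and $\varepsilon_2=c_0\gamma/2$. $\square$

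## 4 $k$-AP($m$) is NP-hard to approximate within $c\log\min\{k,m\}$

Throughout this section $j$ is a sufficiently large fixed integer, and $\mathcal G$ is a system from Theorem 10. The constant $C$ is chosen at the end of Section 4.1.

### 4.1 Building the set system

We adapt the partition-system reduction to Set Cover [16, 9], in the bounded-size regime of [22] and with small intersections as in [14]. We need its soundness against a larger family than the given sets.

Consider the following game. The verifier picks a random arc of $\mathcal G$ and a random end of it. The first prover answers with a pair of values that satisfies the arc, the second answers with a value for the end, and the two must agree. If $\mathrm{gap}(\mathcal G)\ge\varepsilon_2$, the game has value at most $1-\varepsilon_2/2$. By Theorem 2, its $j$-fold repetition has value $2^{-\Omega(j)}$.

The questions of the repeated game are $u\in\mathcal U=(V\times[\Delta])^j$ and $v\in V^j$. They are *linked* if each coordinate of $v$ is an end of the corresponding arc of $u$. Each $u$ has $2^j$ links, and each $v$ has $(2\Delta)^j$. An answer $\alpha$ to $u$ is *valid* if it satisfies all $j$ arcs. It determines the matching answer $\pi_{uv}(\alpha)\in\Lambda_0^j$ to each linked $v$.

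**Lemma 11.** *There are a multiple $\ell\le2^{O(j)}$ of $(2\Delta)^j$, a set $\Omega$ of $2^{O(j)}$ points, and for each $\beta\in\Lambda_0^j$ a partition of $\Omega$ into parts $\Omega(\beta,1),\dots,\Omega(\beta,\ell)$, such that:*

1. *two parts with different indices share at most two points;*
2. *any family of at most $j\ell$ parts, with at most $\ell/2$ from each partition, leaves more than $2j\ell$ points uncovered.*

Put $r=\ell/(2\Delta)^j$. For each $v$, identify $[\ell]$ with the pairs $(u,i)$, where $u$ is linked to $v$ and $i\in[r]$. The set of elements is $E=V^j\times\Omega$. For each $u$, each $i\in[r]$ and each valid answer $\alpha$ to $u$, there is a set
$$S(u,i,\alpha)=\bigcup_{v\text{ linked to }u}\{v\}\times\Omega\bigl(\pi_{uv}(\alpha),(u,i)\bigr).$$
Let $B=2^{O(j)}$ be a power of two, depending only on $j$, that bounds both the size of a set and the number of sets containing an element.

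Call $X\subseteq E$ *coherent* if it is a singleton, or if any six or fewer of its elements lie in a common set.

**Lemma 12.** *If $\mathcal G$ is satisfiable, then $E$ is covered by $r|\mathcal U|$ of the sets. If $\mathrm{gap}(\mathcal G)\ge\varepsilon_2$, then every cover of $E$ by coherent subsets has more than $jr|\mathcal U|/4$ members.*

*Proof.* Given a satisfying assignment, take all $S(u,i,\alpha)$ in which $\alpha$ is the answer it induces. For each $v$, these sets contain all parts of one partition.

For the second claim we first describe a coherent subset $X$. Any three questions $v$ whose blocks $\{v\}\times\Omega$ meet $X$ are linked to a common $u$. So these questions take at most two values in each coordinate, and $X$ meets at most $2^j$ blocks.

Call $X$ *heavy* at $v$ if it has at least three elements in the block of $v$. Three such elements lie in a common part, which is unique by Lemma 11(1). Adding a fourth element shows that all elements of $X$ in the block lie in this part. Denote it by $\Omega(\beta_v,(u_v,i_v))$.

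If $X$ is heavy at $v$ and at $v'$, take three elements from each block. They lie in a common set. Hence $(u_v,i_v)=(u_{v'},i_{v'})$, and $\beta_v,\beta_{v'}$ are projections of one valid answer. We call the common pair $(u,i)$ the *home* of $X$.

There is a single valid answer $\alpha_X$ to $u$ that projects to all the $\beta_v$. To see this, consider one arc of $u$. All $\beta_v$ that give a value to the same end of it agree. If both ends receive values, these satisfy the arc. If only one does, its value extends to a satisfying pair.

Now suppose that a cover has at most $jr|\mathcal U|/4$ members. On average a block meets at most $j\ell/4$ of them, so at least $3/4$ of the blocks meet at most $j\ell$. In such a block, the members that are not heavy cover at most $2j\ell$ points. By Lemma 11(2), the parts of the heavy members include more than $\ell/2$ parts of a single partition $\beta^*_v$.

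Consequently, for at least $3/8$ of the triples $(u,i,v)$ with $u,v$ linked, some member $X$ with home $(u,i)$ satisfies $\pi_{uv}(\alpha_X)=\beta^*_v$. In at most $1/4$ of the triples, $(u,i)$ is the home of more than $j$ members.

Choose $i$ at random. Let the first prover answer $\alpha_X$ for a random member $X$ with home $(u,i)$, and let the second answer $\beta_v^*$. Undefined answers are arbitrary. The provers win with probability at least $1/(8j)$, which exceeds $2^{-\Omega(j)}$ for large $j$. This is a contradiction. $\square$

Choose $C=4B^2j$ and put $w_1=jw$. Place the element $(v,\omega)$ at the concatenation of the rows $p(v_1),\dots,p(v_j)$, and label it by $\omega$ and the labels of the $v_i$. Place $S(u,i,\alpha)$ in the same way, using the tails of the arcs of $u$. Label it by the labels of these tails, the indices of the arcs, $i$ and $\alpha$. We still write $p$ for this placement. Then:

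- **(P1)** if $x\in S$, then $\mathrm{dist}(p(x),p(S))\le w_1$;
- **(P2)** distinct elements with the same label, and distinct sets with the same label, are at distance greater than $4B^2w_1$.

If $b$ is the number of labels, then $\log b$, $w_1$ and the number of columns are all $2^{O(j)}$.

### 4.2 Building the table

Put $f=(4B^2)^7$ and $q=fB$, which is a power of two. Let $\Gamma$ be the smallest vector space over $\mathbb F_q$ with more than $(bq)^{6B}$ elements. We can greedily assign a vector of $\Gamma$ to each label so that any $6B$ or fewer of these vectors are independent. Let $e_S$ be the vector of the label of $S$, and for $x\in E$ let
$$\Gamma_x=\mathrm{span}\{e_S: x\in S\}.$$

A *pair* $(\xi,x)\in\Gamma\times E$ has two keys. Its *left key* is $\xi$. Its *right key* consists of the label of $x$ and the first element of $\xi+\Gamma_x$ in a fixed order of $\Gamma$. There are at most $2^\kappa$ keys of each kind, where $\kappa=\lceil\log_2(b|\Gamma|)\rceil=2^{O(j)}$.

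We encode keys as in the superimposed codes of [13]. Take a prime $D$ between $4qB\kappa$ and $8qB\kappa$. Assign to distinct keys of the same kind the graphs of distinct polynomials of degree less than $\kappa$ over $\mathbb F_D$. Two graphs share fewer than $\kappa$ points, so
$$\text{any $y\le4qB$ of these graphs together contain at least $yD/2$ points.} \tag{3}$$

Let $k\ge qB$, and put $\mu=\lfloor k/(qB)\rfloor$ and $\theta=Dw_1$. The table $R$ has $\mu$ rows for each pair $(\xi,x)$. Its columns form three parts.

- The *position part* holds $fD$ copies of $p(x)$.
- The *left part* has $w_1$ columns for each point of $\mathbb F_D^2$. A row holds a symbol private to that row in the columns of the graph of its left key, and 0 elsewhere.
- The *right part* is defined in the same way from the right key, with $fw_1$ columns for each point.

For each set $S$ there are also $k(|\Gamma|+1)$ identical *filler rows*. They hold $fD$ copies of $p(S)$ in the position part and 0 elsewhere.

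A private symbol is suppressed in every cluster. A left key occupies $\theta$ columns, and a right key occupies $f\theta$. The table has $2^{O(j)}$ columns and, for fixed $j$ and $k$, polynomially many rows.

**Lemma 13.** *If $E$ is covered by $\chi$ sets, then $R$ has a solution of cost at most $3k\theta|\Gamma|\chi$.*

*Proof.* Assign each element to one set of the cover that contains it. For each set $S$ of the cover and each line of $\Gamma$ in direction $e_S$, form a cluster. It contains the rows of all pairs $(\xi,x)$ with $\xi$ on the line and $x$ assigned to $S$. There are at most $\mu qB\le k$ such rows, and we complete the cluster to size $k$ with filler rows of $S$. At least $k$ filler rows of every set remain, and they form a cluster of cost 0.

The cluster of a line has at most $q$ left keys. It has at most $B$ right keys, because $e_S\in\Gamma_x$ for $x\in S$. By (P1), at most $Bw_1$ columns of the placement vary on it. So each of the three parts contributes at most $q\theta$ suppressed columns. There are $\chi|\Gamma|/q$ such clusters. $\square$

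**Lemma 14.** *If every cover of $E$ by coherent subsets has at least $\chi$ members, then every solution for $R$ costs at least $k\theta|\Gamma|\chi/2$.*

*Proof.* We build a coherent cover of $E$ for each $\xi\in\Gamma$, and charge at least $k\theta/2$ of the cost to each of its members.

Call a cluster *wide* if it suppresses at least $2qB\theta$ columns, and *narrow* otherwise. If all $\mu$ rows of a pair $(\xi,x)$ lie in wide clusters, they cost at least $2\mu qB\theta\ge k\theta$. In that case we put $\{x\}$ in the cover of $\xi$.

Now let $P$ be a narrow cluster that contains a row of some pair. Let $n_L$ and $n_R$ be its numbers of left and right keys. By (3), $n_L<4qB$ and $n_R<4B^2$, and
$$|P|\,\mathrm{del}(P)\ge k\theta\,(n_L/2+f). \tag{4}$$
Fewer than $2B^2w_1$ columns of the placement vary on $P$. By (P1) and (P2), the elements occurring in $P$ have distinct labels, and so do the sets that contain any of them.

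Say that a left key and a right key are *adjacent* if they belong to a pair occurring in $P$. A left key is *exceptional* if, for some nonempty family of at most six right keys, it is the only left key adjacent to all of them. There are at most $n_R^6$ exceptional left keys. Each belongs to at most $n_R$ pairs occurring in $P$, so they account for at most $n_R^7\le f$ pairs. For each of these pairs $(\xi,x)$, we put $\{x\}$ in the cover of $\xi$.

Let $\xi$ be a left key of $P$ that is not exceptional, and let $X$ be the set of all $x$ such that $(\xi,x)$ occurs in $P$. We claim that $X$ is coherent. Take $x_1,\dots,x_6\in X$, with repetitions allowed. Another left key $\xi'$ is adjacent to the right keys of all the pairs $(\xi,x_i)$. Since labels identify the elements in $P$,
$$0\ne\xi'-\xi\in\Gamma_{x_1}\cap\dots\cap\Gamma_{x_6}.$$
At most $6B$ sets contain some $x_i$. Their labels are distinct, so their vectors are independent, and $\xi'-\xi$ has a unique expansion in them. Any set with a nonzero coefficient in this expansion contains every $x_i$. This proves the claim, and we put $X$ in the cover of $\xi$.

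The cluster $P$ has produced at most $n_L+f$ members, and (4) pays for them. Every pair has been covered, so there are at least $|\Gamma|\chi$ members in total. $\square$

**Theorem 15.** *There is an absolute constant $c>0$ such that, for all sufficiently large fixed $k$ and $m$, it is NP-hard to approximate $k$-AP($m$) within a factor $c\log\min\{k,m\}$.*

*Proof.* There is an absolute constant $c_1$ such that both $qB$ and the number of columns of $R$ are at most $2^{c_1j}$. Take $j=\lfloor(\log_2\min\{k,m\})/c_1\rfloor$, and add constant columns until there are exactly $m$.

By Lemmata 12 and 13, the optimum is at most $3k\theta|\Gamma|r|\mathcal U|$ if $\mathcal G$ is satisfiable. By Lemmata 12 and 14, it exceeds $k\theta|\Gamma|jr|\mathcal U|/8$ if $\mathrm{gap}(\mathcal G)\ge\varepsilon_2$. The ratio of these bounds is $j/24$, and Theorem 10 completes the proof. $\square$

## 5 An $O(\log\min\{k,m\})$-approximation algorithm for $k$-AP($m$)

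The algorithm is the greedy covering method of [17, 11, 19]. To make the ratio independent of $k$, we use that no row needs to pay more than $m$, and we treat the last few rows separately.

A *resolution vector* is a row in which some entries are replaced by $*$. It is *compatible* with the rows that agree with it in all other entries. It is *frequent* if it is compatible with at least $k$ rows of $R$, and there are at most $n2^m$ frequent vectors. A *block* is a set of exactly $k$ rows compatible with one such vector. Its *weight* is $k$ times the number of stars of the vector.

**Algorithm 1.**

1. While at least $k$ rows are uncovered, add a block of minimum weight per newly covered row.
2. Let $X$ be the set of rows still uncovered. Find a family of frequent vectors, with the fewest stars in total, such that each row of $X$ is compatible with one of them. For each vector, add a block containing all rows of $X$ compatible with it.
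3. While two of the sets share a row, delete that row from one that has more than $k$ rows. If both have exactly $k$ rows, merge them instead.

**Lemma 16.** *The blocks chosen in steps 1 and 2 have total weight at most $(3+\ln\min\{k,m\})\,\mathrm{OPT}$.*

*Proof.* In step 1, divide the weight of each block equally among the rows it newly covers. Let $P$ be a cluster of an optimal solution and put $d=\mathrm{del}(P)$.

While $y\ge 1$ rows of $P$ are uncovered, some block has weight at most $kd/\min\{y,k\}$ per new row. The all-star vector gives a block of weight $m$ per new row. Hence the rows of $P$ pay nothing if $d=0$, and otherwise pay at most
$$|P|d+\sum_{y=1}^k\min\{m,kd/y\}\le|P|d+kd\,(1+\ln\min\{k,m\}).$$
The sum is bounded once by the harmonic sum and once by $\int_0^k\min\{m,kd/y\}\,dy=kd(1+\ln(m/d))$. Summing over $P$, step 1 has weight at most $(2+\ln\min\{k,m\})\,\mathrm{OPT}$.

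The resolution vectors of the optimal clusters are a feasible family in step 2. So that step has weight at most $\mathrm{OPT}$. $\square$

**Theorem 17.** *Algorithm 1 approximates $k$-AP($m$) within $2\ln\min\{k,m\}+6$ in time $m^{O(m)}n^{O(1)}$, with $k$ part of the input.*

*Proof.* Step 3 keeps all sizes between $k$ and $2k-1$, and it does not increase $\sum_P\mathrm{del}(P)$. It terminates because the sum of the sizes decreases. The resulting partition therefore costs at most twice the total weight in Lemma 16.

Step 1 needs one candidate block for each frequent vector, namely one with as many uncovered rows as possible. In step 2, rows that occur at least $k$ times in $R$ are served without stars. For the other rows, repeatedly take the first one not yet served and guess the nonempty set of starred columns of its vector. This determines the vector. The all-star vector is feasible, so an optimal family has at most $m$ stars in total. Hence there are $m^{O(m)}$ sequences of guesses. $\square$

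## Appendix

### Proofs of Section 2

**Proof of Lemma 3.** We use polynomial-size assignment testers [3, 8]. Such a tester turns a Boolean circuit, in polynomial time, into a graph of binary constraints over a fixed value set $\Lambda_0$, whose vertices include the inputs of the circuit. Every accepted input extends to a satisfying assignment. If an input is at relative distance $\delta$ from all accepted inputs, every extension violates an $\Omega(\delta)$ fraction of the constraints. We take $\delta=1$ if no input is accepted.

*Composition.* Fix a binary code for $\Lambda$ of constant relative distance and length $K^{O(1)}$. Replace each vertex by a block of bits. Replace each arc $(x,a)$ by the tester of a circuit that checks that the blocks of $x$ and $g_ax$ encode a pair in $\Phi_{x,a}$.

Give all testers the same number $K^{O(1)}$ of arcs, by repeating their arcs and padding with trivial ones. This loses at most a factor 2 in their soundness. Decode each block to a nearest codeword. For every arc violated by the decoded assignment, the input of its tester is at constant relative distance from the accepted inputs. So the gap drops by at most a constant factor.

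*Degree reduction.* Make each end of each arc a new vertex. One permutation exchanges the two ends of an arc and carries its constraint. The ends that came from the same vertex are joined by a regular expander of constant degree with equality constraints, written as a union of permutations. This preserves satisfiability and loses a constant factor in the gap [8, 18].

*Removing fixed points.* Take two copies of the vertex set, and let every permutation also switch the copy. Add the switch itself as a permutation with equality constraints. If the two copies are assigned differently on a fraction $\delta$ of the vertices, then a fraction $\delta$ of the switch arcs is violated, and at least a fraction $\mathrm{gap}-\delta$ of the other arcs. Again only a constant factor is lost.

*Locality.* A new vertex is a pair $(x,\nu)$. Here $\nu$ specifies $a$, an end of an arc in the tester of $(x,a)$, and a copy. The expander of an auxiliary vertex of a tester lies inside that tester. The expander of a bit of $y$ involves only the testers of the arcs $(y,a)$ and $(g_a^{-1}y,a)$, and we order its vertices by direction and by $\nu$.

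Hence each new permutation, and its inverse, sends $(x,\nu)$ to some $(gx,\nu')$, where $g$ is a product of at most two old permutations or their inverses. The word $g$, the index $\nu'$ and the constraint depend only on $\nu$ and on the constraints near $x$. These constraints are determined by $\tau(x)$. This proves items 2–4. $\square$

### Proofs of Section 3

**Proof of Lemma 7.** We use the bipartite Ramanujan graphs of [15]. For a suitable large constant $d$, they are $d$-regular, have second eigenvalue at most $2\sqrt{d-1}$, and have girth $\Omega(\log n_Q)$. They exist with $\log n_Q=\Theta(C^2)$.

Split the edges into $d$ perfect matchings. Mark $\Delta+1$ of the matchings by $-,1,\dots,\Delta$, mark the others by $+$, and orient the edges arbitrarily. For $d$ large, every set $X$ of at most $n_Q/2$ vertices is left by at least
$$\Bigl(\tfrac12\bigl(d-2\sqrt{d-1}\bigr)-\Delta-1\Bigr)|X|\ge|X|$$
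edges marked $+$.

Colour the edges independently and uniformly with $C^2$ colours. Let $l=\Theta(C^2)$ be smaller than the girth. The probability that some path of $l$ edges has at most $C$ colours is at most $n_Qd^{\,l}C^{2C}C^{-l}$, which tends to 0. With probability tending to 1, every colour also has at most $dn_Q/C^2$ edges. Fix a colouring with both properties. The first one gives item 1.

We next show that a bouquet with walks of length $O(\log n_Q)$ remains after any $n_Q/100$ edges are deleted. Using the surviving edges marked $+$, repeatedly grow a ball among the remaining vertices. Stop when the number of such edges leaving the ball is at most $1/100$ of its size, and remove the ball. Each step of growth multiplies the size by at least $1+1/(100d)$, so every ball has radius $O(\log n_Q)$.

At most $2n_Q/100$ edges marked $+$ join different balls, counting the deleted ones. By expansion, the balls of size at most $n_Q/2$ contain at most $4n_Q/100$ vertices altogether. So one ball contains at least $96n_Q/100$ vertices. Each of the other $\Delta+1$ matchings has $n_Q/2$ edges, and hence a surviving edge inside this ball. These edges give a bouquet rooted at its centre.

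Put $\gamma=1/(200d)$. Deleting the colours outside $I$ removes at most $n_Q/200$ edges. We can then find and delete bouquets, each with $O(C^2)$ edges, until $n_Q/100$ edges are gone. This gives item 2. $\square$

### Proofs of Section 4

**Proof of Lemma 11.** Put $K=|\Lambda_0|^j$ and $\beta_0=16\cdot4^jK$. Let $\ell$ be the least multiple of $(2\Delta)^j$ that is at least $4K^2\beta_0^3$, and take $|\Omega|=\beta_0\ell$. In each of the $K$ partitions, assign each point to a uniformly random part, independently.

Distinct parts of one partition are disjoint. The probability that two parts of different partitions share three points is at most $(\beta_0/\ell)^3$. So item 1 fails with probability at most $(K\ell)^2(\beta_0/\ell)^3\le1/4$.

Consider a family as in item 2 that takes a fraction $y_\beta\le1/2$ of the parts of partition $\beta$. A point is uncovered with probability
$$\prod_\beta(1-y_\beta)\ge4^{-\sum_\beta y_\beta}\ge4^{-j}.$$
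The expected number of uncovered points is thus at least $16K\ell$. By the Chernoff bound, fewer than $8K\ell$ points are uncovered with probability at most $e^{-2K\ell}$. There are at most $2^{K\ell}$ families, and $8K>2j$. So item 2 fails with probability less than $1/4$.

Both properties therefore hold for some choice. That choice depends only on $j$ and can be found by exhaustive search. $\square$
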